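# Almost Every Resilience Problem over a Fixed Signature Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that over every finite relational signature, all but finitely many unions of conjunctive queries (up to equivalence) have an NP-complete resilience problem in bag semantics. More precisely, once redundant atoms and disjuncts are removed, the problem is NP-complete as soon as one disjunct exceeds a size that is computable from the signature. This extends to all signatures a phenomenon found by Bodirsky and Semanišinová for a single binary relation. The size bound cannot be elementary: over one relation of arity $k$ there are minimal conjunctive queries with resilience in P whose size is a tower of exponentials of height linear in $k$. We also prove finiteness for infinite unions of conjunctive queries of any fixed pathwidth. Finally, in bag semantics the resilience problem for a two-way path query is in P or NP-hard for every language, regular or not.

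## 1 Introduction

Fix a union of conjunctive queries $\mu$. Its *resilience problem* asks, given a database and a number $u$, whether $\mu$ can be made false by deleting at most $u$ tuples [6]. We work in *bag semantics*, where tuples have multiplicities and every copy counts.

These problems are conjectured to be in P or NP-complete [10, 4]. The conjecture is known for self-join-free conjunctive queries [10]. Through valued constraint satisfaction problems (VCSPs), it is also known for unions of Berge-acyclic queries, and the same dichotomy holds for two-way regular path queries [4].

Bodirsky and Semanišinová [3] settled the case of a single binary relation $R$, and their classification is very lopsided. Up to equivalence, every union of connected queries has an NP-complete resilience problem, except possibly for the three tractable queries $\exists x\,R(x,x)$, $\exists x,y\,R(x,y)$, and $\exists x,y\,(R(x,y)\wedge R(y,x))$.

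One might attribute this to the poverty of the signature. Richer signatures admit tractable problems based on minimum cuts, and one could expect infinite families of them. We show that there are none, unless P = NP.

**Theorem 1.** *Over every finite relational signature there are, up to equivalence, only finitely many finite unions of conjunctive queries whose resilience problem in bag semantics is not NP-complete.*

The full statement, Theorem 7, gives a computable bound on the size of the exceptions. It also covers infinite unions of queries of bounded pathwidth. There are two limits to further improvement: the size bound is necessarily non-elementary in the arity (Proposition 9), and in set semantics a fixed signature can have infinitely many tractable queries (Remark 10). We do not determine the complexity of the finitely many exceptions.

Besides [3], the closest result is due to Amarilli, Gatterbauer, Makhija, Monet, and Muñoz [1, Theorem 6.1]. They prove hardness, even in set semantics, for every finite infix-free language containing a word with a repeated letter. This implies finiteness for finite unions of directed path queries. The dichotomies in [4] come with no size bound, since their criterion is evaluated on a dual structure that grows with the query. As far as we know, Theorem 1 is new already for two binary relations.

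Our main tool, Theorem 12, holds in arbitrary structures. It says that either three gadgets encode the independent set problem, or a long primitive positive formula with many small cuts passes only a bounded amount of information between its ends.

Several ingredients have precursors. The gadgets are in the spirit of independent join paths [7, 10] and of the hardness condition of Thapper and Živný [12]. Confining a variable to two values by minimising its distances to both comes from Karzanov's work on minimum 0-extensions [9]. Triads and self-join variations are from [6, 7, 10, 3], and the treatment of long-lived variables in Lemma 21 resembles that in [5].

## 2 Preliminaries

Throughout, $\tau$ is a finite relational signature whose symbols have positive arity.

### 2.1 Conjunctive queries and resilience

A *conjunctive query* is an existentially closed non-empty conjunction of relational atoms. We identify it with its canonical database. A *union* is a disjunction of conjunctive queries, which may be infinite unless we say otherwise.

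A finite union is *reduced* if every endomorphism of a disjunct is an automorphism and there are no homomorphisms between distinct disjuncts. Every finite union is equivalent to a reduced one: replace each disjunct by its core and discard the redundant disjuncts.

A *bag database* is a finite $\tau$-structure whose tuples have positive integer multiplicities. Queries ignore the multiplicities. The resilience problem for a finite union is in NP. All our reductions are polynomial-time many-one reductions, even with multiplicities in unary.

A conjunctive query has *width at most $w$* if its atoms can be listed so that, wherever the list is cut in two, at most $w$ variables occur on both sides. Queries of pathwidth $p$ have width at most $p+1$.

### 2.2 Templates

A *formula* over a structure $\mathfrak B$ is an existentially quantified conjunction of relational atoms whose arguments are variables or elements of $\mathfrak B$, called *parameters*. Equality is not allowed, and the empty conjunction is true. Different occurrences of an atom count as different atoms.

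The next definition is a version of existential positive closedness (see [2]).

**Definition 2.** A non-empty structure $\mathfrak B$ is a *template* for $\mu$ if $\mathfrak B\not\models\mu$ and the following holds. Whenever a formula without free variables is false in $\mathfrak B$, adding its atoms to $\mathfrak B$, with new elements for its variables, makes $\mu$ true.

**Lemma 3.** *A conjunctive query $\nu$ implies $\mu$ if and only if no template for $\mu$ satisfies $\nu$.*

*Proof.* The forward direction is clear. If $\nu$ does not imply $\mu$, start from its canonical database. Go through all formulas without free variables, dovetailing so that newly created elements also serve as parameters. Add the atoms of each formula unless this makes $\mu$ true. Since each disjunct is finite, the union of the resulting chain is a template. ∎

### 2.3 Gadgets, bits, and clashes

A *gadget* $g(x)$ is a formula with a tuple $x$ of free variables whose atoms have weights in $\{1,2,\dots\}\cup\{\infty\}$. Its value $g(b)$ is the least total weight of the false atoms, taken over all values of the quantified variables. Gadgets are closed under sums, positive integer multiples, and minimisation over variables.

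**Definition 4.** A *bit* consists of gadgets $g_0(x),g_1(x)$, tuples $b_0,b_1$, and an integer $\rho\ge1$ such that:

- $g_0+g_1\ge\rho$ everywhere, and wherever equality holds, one summand is $0$;
- for $i\in\{0,1\}$, the *representative* $b_i$ lies in $X_i:=\{b \mid g_i(b)=0,\ g_{1-i}(b)=\rho\}$.

**Definition 5.** Two bits, the second written with primes, *clash* if there is a gadget $\kappa(x,x')$ whose minima $k_{ij}$ on the sets $X_i\times X'_j$ satisfy
$$k_{ij}=\kappa(b_i,b'_j)<\infty\ \text{ for }(i,j)\ne(1,1),\qquad k_{11}>k_{01}+k_{10}-k_{00}.$$
A structure is *tame* if it has no three pairwise clashing bits.

## 3 A hardness condition

**Proposition 6.** *If some template for $\mu$ is not tame, then the resilience problem for $\mu$ is NP-hard.*

*Proof.* Let $\mathfrak B$ be such a template, and fix three pairwise clashing bits. We reduce from the question whether a properly 3-coloured graph $(V,E)$ has an independent set of size $h\le|V|$. This is NP-hard, because the independent set problem is [8], and subdividing an edge twice raises the independence number by one.

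Give each vertex $v$ a new copy $g_{v,0},g_{v,1},\rho_v$ of the bit of its colour. Give each edge $vv'$ a copy $\kappa_{vv'}$ of the gadget witnessing the clash. Let $P$ be the product of the three numbers $\rho$, and consider
$$G=\sum_{v}(\lambda_{v,0}\,g_{v,0}+\lambda_{v,1}\,g_{v,1})+P\sum_{vv'\in E}\kappa_{vv'}.$$
For $s\in\{0,1\}^V$ put
$$\operatorname{val}(s)=\sum_v\lambda_{v,1-s_v}\rho_v+P\sum_{vv'\in E}k^{vv'}_{s_vs_{v'}}.$$
For each clash we have $k_{ij}\ge k_{00}+(k_{10}-k_{00})i+(k_{01}-k_{00})j+ij$, with equality if $ij=0$. Since $\rho_v$ divides $P$, we can choose polynomially bounded positive integers $\lambda_{v,i}$ such that
$$\operatorname{val}(s)\ \ge\ \operatorname{val}(0)+P\Big(\sum_{vv'\in E}s_vs_{v'}-\sum_v s_v\Big),\tag{1}$$
with equality for independent sets. Let $C$ be the current value of $\operatorname{val}(0)$, and increase every $\lambda_{v,i}$ by $\Lambda:=C+P$. This preserves (1). Set
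$$u:=\operatorname{val}(0)-Ph=C+\Lambda\sum_v\rho_v-Ph.$$

Take either one bit, or two bits together with their clash gadget, remove any set of atoms, and quantify all variables. This yields finitely many formulas. Fix a finite substructure $\mathfrak H$ of $\mathfrak B$ that contains their parameters, such that each of them that is false in $\mathfrak B$ makes $\mu$ true when added to $\mathfrak H$.

The database consists of $\mathfrak H$ and the atoms of $G$, with variables read as new elements. Weights become multiplicities, and they add up when tuples coincide. The tuples of $\mathfrak H$ and the atoms of infinite weight receive multiplicity $u+1$.

Suppose that $s$ is an independent set of size $h$. Send the variables of $v$ to the representative $b_{s_v}$, choose all quantified variables optimally, and fix $\mathfrak H$ pointwise. Deleting the tuples that are not sent to tuples of $\mathfrak B$ costs $\operatorname{val}(s)=u$. The rest maps to $\mathfrak B$, so it does not satisfy $\mu$.

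Conversely, suppose that a deletion of cost at most $u$ falsifies $\mu$. Then $\mathfrak H$ survives. Hence the surviving atoms of each bit are satisfiable in $\mathfrak B$, and so are those of each edge gadget together with its two bits.

Thus $g_{v,0}+g_{v,1}$ loses weight at least $\rho_v$. It loses exactly $\rho_v$, since otherwise the total cost is at least $\Lambda\sum_v\rho_v+\Lambda>u$. By Definition 4, one of the two gadgets, say $g_{v,s_v}$, loses nothing, and all solutions of the surviving atoms lie in $X_{s_v}$. Therefore $\kappa_{vv'}$ loses at least $k^{vv'}_{s_vs_{v'}}$, and $\operatorname{val}(s)\le u$. By (1), the set $s$ has at least $h$ more vertices than edges, so it contains an independent set of size $h$. ∎

## 4 Resilience problems over a fixed signature

We can now state the main result, which implies Theorem 1.

**Theorem 7.** *There is a computable function $N(\tau,w)$ with the following properties in bag semantics.*

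1. *Let $k$ be the maximal arity in $\tau$. If a reduced finite union over $\tau$ has a disjunct with at least $N(\tau,k)$ atoms, then its resilience problem is NP-complete.*
2. *Let $\mu,\mu'$ be finite or infinite unions of queries of width at most $w$ over $\tau$, neither of which has an NP-hard resilience problem. If they are implied by the same conjunctive queries with fewer than $N(\tau,w)$ atoms, then they are equivalent. In particular, there are only finitely many such unions up to equivalence.*

Over a binary signature, a non-empty word over $\{R,R^-\mid R\in\tau\}$ describes a path-shaped query, where $R^-$ stands for a reversed edge. For a set $L$ of such words, let $\mu_L$ be the union of their queries. The same method gives the following.

**Theorem 8.** *For every $L$, the resilience problem for $\mu_L$ in bag semantics is in P or NP-hard.*

The proof of Theorem 7 has three parts. Section 5 bounds the information that a long formula can carry in a tame structure. Section 6 shows that disjuncts of large width cause hardness, and that long queries of small width can be pumped in all tame structures at once. Section 7 observes that a disjunct of a reduced finite union cannot be pumped.

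First we show that $N$ has to grow very fast. Let $m_0=6$ and $m_{i+1}=\binom{m_i}{\lfloor m_i/2\rfloor}$. Since $m_{i+1}\ge 2^{m_i}/(m_i+1)$, this sequence grows like a tower of exponentials. The counting below is the familiar one for structures of bounded tree-depth (cf. [11]).

**Proposition 9.** *Let $\tau$ consist of one symbol $R$ of arity $k\ge6$. There are $2^{m_{k-6}}-1$ pairwise inequivalent connected conjunctive queries over $\tau$ whose resilience problems are in P. For one of them, every equivalent union has a disjunct with at least $m_{k-6}$ atoms.*

*Proof.* Put $d=k-4$. Let $\Theta_d$ consist of the six formulas obtained from $\exists y_1,\dots,y_4\,R(x_1,\dots,x_d,y_1,\dots,y_4)$ by identifying two of the $y_i$. For $j=d,\dots,3$, let $\Theta_{j-1}$ consist of the formulas $\bigwedge_{\theta\in S}\exists x_j\,\theta$, where $S\subseteq\Theta_j$ has size $\lfloor|\Theta_j|/2\rfloor$. We call $S$ the *support* of this formula. Then $|\Theta_2|=m_{k-6}$. For non-empty $S\subseteq\Theta_2$ put
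$$\nu_S:=\exists x_1\bigwedge_{\theta\in S}\exists x_2\,\theta .$$

In the canonical database of $\theta\in\Theta_j$, the tuple $(x_1,\dots,x_j)$ satisfies no other member of $\Theta_j$. This is clear for $j=d$, and follows for smaller $j$ by induction because distinct supports are incomparable. Hence $\nu_S$ implies $\nu_{S'}$ exactly if $S'\subseteq S$. Moreover, deleting any one of the $m_{k-6}$ conjuncts from the canonical database of $\nu_{\Theta_2}$ falsifies that query. This proves the claims about number and size.

For tractability, let $a$ be a prefix of length $j$ of a tuple in the database, where $2\le j\le d$, and let $X\subseteq\Theta_j$. Let $f(a,X)$ be the least cost of making all members of $X$ false at $a$. Only tuples with prefix $a$ matter for this.

If $j=d$, then $f(a,X)$ is the total multiplicity of the tuples with prefix $a$ that match a member of $X$. Otherwise $f(a,X)=\min_Y\sum_b f(ab,Y)$, where $Y\subseteq\Theta_{j+1}$ ranges over the sets that meet the support of every member of $X$. The resilience for $\nu_S$ is $\sum_a\min_{\theta\in S}\sum_b f(ab,\{\theta\})$, where $a$ and $b$ are now single elements. For fixed $k$, all these values can be computed in polynomial time. ∎

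**Remark 10.** Bag semantics is essential. The queries $\exists x,y_0,\dots,y_n\,\big(U(x)\wedge\bigwedge_{i<n}T(x,y_i,y_{i+1})\big)$ are pairwise inequivalent. In set semantics, their resilience is just the number of values of $x$ that occur in a witness, so all of them are tractable.

## 5 Tracks and stars

All formulas in this section are over a tame structure $\mathfrak B$.

### 5.1 Tracks

A *track* is a sequence of formulas $\varphi_1(x_0,x_1),\dots,\varphi_n(x_{n-1},x_n)$, called *windows*, where the $x_s$ are disjoint tuples of distinct variables. Each window $s$ comes with two sets $A_s,B_s$ of its atoms, and we call the atoms of $A_s\cup B_s$ *marked*. The track has *radius $r$* if $|A_s|+|B_s|\le r$ for all $s$. The size of the windows is not restricted. A *path* is a sequence $p=(p_0,\dots,p_n)$ of tuples that satisfies all windows.

For an interval $J=\{s,\dots,t\}$, let $\varphi_J(x_{s-1},x_t)$ be the conjunction of its windows, with the intermediate tuples quantified. For paths $p,q$ and a set $T$ of atoms, write $p\to^T_Jq$ if $(p_{s-1},q_t)$ satisfies $\varphi_J$ with $T$ removed. Informally, one can switch from $p$ to $q$ within $J$ by violating only atoms of $T$.

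Switches can be concatenated. If $J,J'\subseteq I$ and $J$ lies entirely before $J'$, then
$$p\to^T_Jq\ \text{ and }\ q\to^{T'}_{J'}u\quad\text{imply}\quad p\to^{T\cup T'}_Iu.\tag{2}$$
Also, $p\to_J^Tq$ alone implies $p\to_I^Tq$.

Let $D_J(p,q)$ be the least size of a set $T$ of marked atoms with $p\to^T_Jq$, or $\infty$ if there is none. Put $d_J(p,q)=D_J(p,q)+D_J(q,p)$. Both functions are gadgets: give marked atoms weight $1$ and all other atoms weight $\infty$. We write $s$ for the interval $\{s\}$.

Paths $p,q$ are *interchangeable on $J$* if $d_J(p,q)=0$. A family of paths is *separated on $J$* if no two members are interchangeable on $J$. It is *separated* if this holds for the whole track.

We write $p\prec q$ if $q\to^{A_s}_sp$ and $p\to^{B_s}_sq$ for every window $s$. This relation is reflexive and is expressed by a gadget with infinite weights. It is reversed by exchanging all $A_s$ with $B_s$. On a track of radius $r$, it implies $d_s(p,q)\le r$ for all $s$.

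We may *restrict* a track to an interval. We may also *coarsen* it, by partitioning it into intervals $J$, taking the $\varphi_J$ as windows, and choosing new sets of marked atoms. Separated families stay separated under both operations. The *tripled* track is the coarsening into triples of consecutive windows, each with the two sets of its middle window. We denote its relation by $\prec'$. Note that $p\prec q$ implies $p\prec'q$.

**Definition 11.** A *star* on a track consists of a path $c$, the *centre*, and a separated family of paths $z$ with $c\prec z$, the *leaves*. It is an *$n$-star* if there are at least $n$ windows and at least $n$ leaves.

**Theorem 12.** *There is a computable function $n(r)$ such that no track of radius $r$ over a tame structure carries an $n(r)$-star.*

The proof is by induction on $r$ and occupies the rest of the section. We can take $n(0)=2$, since for $r=0$ one can switch freely from a leaf to the centre in the first window, and on to any other leaf in the second.

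From now on, let $r\ge1$ and $m=n(r-1)$, and let the given tracks have radius $r$. The words *bounded* and *large* refer to computable bounds that depend neither on $\mathfrak B$ nor on the windows.

We use Ramsey's theorem in the following form. Given a fixed number of intervals, every sufficiently large indexed family of paths has a large subfamily that is either separated on one of the intervals, or pairwise interchangeable on all of them.

**Lemma 13.** *Let $J_1,\dots,J_m$ be disjoint intervals with at most $K$ windows each. Let $c$ be a path and $Z$ a separated family such that $d_{J_i}(c,z)<r$ for all $i$ and all $z\in Z$. Then $|Z|<m\,4^{rKm}$.*

*Proof.* Each $J_i$ has at most $rK$ marked atoms. If $Z$ were that large, then $m$ of its members would use the same two sets of atoms in every $J_i$. Extend the $J_i$ to a partition of the track and coarsen, using these sets. This gives an $m$-star on a track of radius $r-1$. ∎

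### 5.2 Rigid pairs

Let $I$ be an interval, whose windows we number $1,\dots,K$ with $K\ge3$. For a path $p$ define the gadget
$$g_p(x)=\sum_{1\le s<t\le K}\big(D_s(p,x)+D_t(x,p)\big),$$
with additional atoms of infinite weight that force $x$ to be a path on $I$. We say that $x$ *follows* $p$ if $g_p(x)=0$. Every path follows itself.

Suppose that $x$ follows $p$ and $y$ follows $q$. For an interval $J\subseteq\{2,\dots,K-1\}$, let $J^+$ be $J$ extended by one window at each end. Then (2) gives
$$d_J(x,y)\ \ge\ d_{J^+}(p,q)\ \ge\ d_I(p,q).\tag{3}$$
If $3$ divides $K$, it also gives
$$x\prec y\text{ on }I\quad\Longrightarrow\quad p\prec'q\text{ on }I.\tag{4}$$

**Definition 14.** Put $\rho=r\binom K2$. A pair of paths $p,q$ is *rigid on $I$* if

- $d_I(p,q)=d_s(p,q)=r$ for all $s\in I$, and
- every $x$ with $g_p(x)+g_q(x)=\rho$ follows $p$ or $q$.

For $s<t$ we always have
$$D_s(p,x)+D_t(x,q)\ge D_I(p,q),\qquad D_s(q,x)+D_t(x,p)\ge D_I(q,p).\tag{5}$$
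So the first condition implies $g_p+g_q\ge\rho$. It also forces $D_s$ and $D_I$ to agree on $(p,q)$ and on $(q,p)$, whence $g_p(q)=g_q(p)=\rho$. A rigid pair therefore defines a bit $[p,q]$, with gadgets $g_0=g_p$, $g_1=g_q$ and representatives $p,q$.

**Lemma 15.** *Let $K\ge3m^2+2$, and consider a star with centre $c$ on a track divided into $b$ blocks of $K$ consecutive windows. For all leaves $z$, apart from a number bounded in terms of $r,K,b$, the pair $c,z$ is rigid on all but at most $m-1$ blocks.*

*Proof.* By Lemma 13, only boundedly many leaves have $d_I(c,z)<r$ for $m$ or more blocks $I$. So fix a block $I$, and let $Z$ be the set of leaves $z$ such that $d_I(c,z)\ge r$ but $c,z$ is not rigid on $I$. It suffices to bound $|Z|$.

For $z\in Z$, the first condition of Definition 14 holds because $c\prec z$. Hence there is a path $x_z$ on $I$ with $g_c(x_z)+g_z(x_z)=\rho$ that follows neither $c$ nor $z$. For this path, all inequalities (5) are equalities.

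Taking $t=K$ shows that $D_s(z,x_z)$ and $D_s(c,x_z)$ are independent of $s<K$. Taking $s=1$ shows that $D_t(x_z,z)$ and $D_t(x_z,c)$ are independent of $t>1$. Thus, for $1<s<K$, the numbers $d_s(c,x_z)$ and $d_s(z,x_z)$ are independent of $s$ and add up to $r$. Neither is zero, as $x_z$ follows neither path. Consequently,
$$d_s(c,x_z)<r\quad\text{and}\quad d_s(z,x_z)<r\qquad(1<s<K).$$

Inside $\{2,\dots,K-1\}$ choose $3m$ consecutive groups of $m$ windows each. If $Z$ is large, Ramsey's theorem leaves two cases.

In the first case, many $x_z$ are separated on one group. This contradicts Lemma 13, applied to $c$ and the $m$ windows of that group.

In the second case, many $x_z$ are pairwise interchangeable on every group. Let $x$ be one of them, and let $J$ be a union of three consecutive groups. We can switch from $x$ to $x_z$ freely in the first group, and then to $z$ in a window of the second. We can switch from $z$ to $x_z$ in that window, and then freely to $x$ in the third group. Hence $d_J(x,z)<r$. There are $m$ disjoint intervals of this kind, and the leaves are separated on $I$. This contradicts Lemma 13 again. ∎

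### 5.3 Bounding stars

We first rule out two kinds of stars with extra structure. Then we show that every large star leads to one of them.

**Lemma 16.** *There is $n_1$ such that no $n_1$-star with centre $c$ has the following property: for every leaf $z$ there is a separated family of $n_1$ paths $y$ with $c\prec y$ and $z\prec y$.*

*Proof.* Suppose that a large such star exists. Restrict it to $3m$ blocks of $3m^2+2$ windows. Choose a leaf $z$ that is not exceptional in Lemma 15. The family belonging to $z$ forms a star with centre $c$ and a star with centre $z$. Choose a member $y$ that is exceptional for neither. Then all three pairs among $c,z,y$ are rigid on some common block $I$.

Consider the bits $[c,z]$ and $[z,y]$, and the gadget $\kappa=d_2$ of the second window of $I$. By (3), all four minima are attained at the representatives, and
$$k_{00}=k_{01}=k_{11}=r,\qquad k_{10}=0.$$
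So the two bits clash. The same computation applies to $[z,y],[y,c]$ and to $[y,c],[c,z]$. This contradicts tameness. ∎

**Lemma 17.** *There is $n_2$ such that no $n_2$-star with centre $c$ admits a path $e$ with $c\prec e$ and $z\prec e$ for all leaves $z$.*

*Proof.* Let $K\ge\max(3m^2+2,\,3n_1,\,2r+3)$ be a multiple of $3$. Suppose that a large such star exists, and restrict it to $2m$ blocks of $K$ windows. After exchanging the sets $A_s$ and $B_s$, the leaves form a star with centre $e$. Two applications of Lemma 15 give a block $I$ and a large set $Z$ of leaves such that both $c,z$ and $z,e$ are rigid on $I$ for every $z\in Z$. We restrict to $I$.

Start with the interval $\{r+2\}$ and apply $J\mapsto J^+$ repeatedly. The values $d_J(c,e)$ lie in $\{0,\dots,r\}$ and do not increase. So there is $J\subseteq\{2,\dots,K-1\}$ with
$$\delta:=d_J(c,e)=d_{J^+}(c,e)\le r.$$

**Claim.** *If $z,z'\in Z$ and $z\not\prec'z'$, then $[c,z]$ and $[c,z']$ clash.*

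Consider
$$\kappa(x,x')=\min_{u\,:\;x\prec u}\Big((r+1)\big(g_{z'}(u)+g_e(u)-\rho\big)+d_J(u,x')\Big),$$
which is a gadget up to an irrelevant additive constant. A path $u$ that follows neither $z'$ nor $e$ contributes at least $r+1$. We use (3) for the other paths $u$.

- Let $x'$ follow $c$. A follower of $z'$ contributes at least $r\ge\delta$, and a follower of $e$ contributes at least $\delta$. At the representatives $(c,c)$ and $(z,c)$, the choice $u=e$ gives exactly $\delta$. So $k_{00}=k_{10}=\delta$.
- At the representatives $(c,z')$, the choice $u=z'$ gives $0$. So $k_{01}=0$.
- Let $x$ follow $z$ and $x'$ follow $z'$. By (4), $u$ cannot follow $z'$. A follower of $e$ contributes at least $d_I(e,z')=r$. So $k_{11}\ge r$.

Since $k_{01}+k_{10}-k_{00}=0<r$, the claim follows.

By tameness, among any three members of $Z$, two are related by $\prec'$. Ramsey's theorem gives distinct $z_1,\dots,z_{2n_1}\in Z$ with $z_i\prec'z_j$ for all $i<j$. On the tripled track, take the first $n_1$ of them as leaves and the last $n_1$ as the paths $y$. This contradicts Lemma 16. ∎

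*Proof of Theorem 12.* Put $n=\max(m,n_1,n_2)$ and $K=9n^2$. Suppose that a large star with centre $c$ exists, and restrict it to $m$ blocks of $K$ windows. Lemma 15 gives a block $I$ and a large set of leaves $z$ such that $c,z$ is rigid on $I$. We restrict to $I$.

Let $\kappa(x,x')$ be $0$ if some path $y$ satisfies $c\prec y$, $x\prec y$, and $x'\prec y$, and let it be $\infty$ otherwise. For two of our leaves $z,z'$, this gadget vanishes at $(c,c)$, $(z,c)$, and $(c,z')$, with witnesses $c$, $z$, and $z'$. So either $[c,z]$ and $[c,z']$ clash, or $k_{11}=0$. In the latter case, (4) gives a path $y_{zz'}$ with
$$c\prec'y_{zz'},\qquad z\prec'y_{zz'},\qquad z'\prec'y_{zz'}.$$
By tameness and Ramsey's theorem, there is a large set $Z$ of leaves in which every pair has such a path.

Pass to the tripled track and divide it into $3n$ groups of $n$ windows. For each $z\in Z$, apply Ramsey's theorem to the family $(y_{zz'})_{z'\ne z}$.

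Suppose that for some $z$, there are $n$ of these paths that are pairwise interchangeable on every group. Let $e$ be one of them. Coarsen into $n$ triples of groups, each with the two sets of one window of its middle group. By (2), we obtain $c\prec e$ and $c\prec z'\prec e$ for the $n$ corresponding leaves $z'$. This contradicts Lemma 17.

Otherwise, for every $z\in Z$ there is a group on which $n$ of the paths $y_{zz'}$ are separated. As $Z$ is large, $n$ leaves $z$ have the same group. The restriction to this group contradicts Lemma 16.

All bounds came from Ramsey's theorem and the pigeonhole principle, so $n(r)$ is computable. ∎

## 6 Hardness proofs

### 6.1 Queries with triads

Three atoms of a query form a *triad* if any two of them are joined by a sequence of atoms in which consecutive atoms share a variable that does not occur in the third.

The next lemma combines the hardness of triads [6, 10] with the self-join variation argument [7, 3]. We include a proof of the form that we need.

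**Lemma 18.** *If a disjunct $\nu$ of a reduced finite union $\mu$ has a triad $a_0,a_1,a_2$, then the resilience problem for $\mu$ is NP-hard.*

*Proof.* We reduce from vertex cover in graphs without isolated vertices [8]. Replace every edge by a path of length $21$, coloured $0,1,2,0,\dots,0$. This raises the optimum by $10$ per edge. The resulting graph has girth at least $63$, and any two colours induce a disjoint union of stars.

Call two edges *$\{i,j\}$-linked* if they meet the same component of the subgraph induced by the colours $i$ and $j$. This is an equivalence relation.

**Claim.** *If edges $e_0,e_1,e_2$ are such that $e_i,e_j$ are $\{i,j\}$-linked for all $i\ne j$, then there is an edge $e$ such that each $e_i$ equals $e$ or shares with $e$ a vertex of colour $i$.*

By the girth bound, the three edges and the linking paths form a tree. Take the median of the midpoints of the three edges in this tree. Every vertex on the way from $e_i$ to the median, inclusive, lies on two linking paths and so has colour $i$. Hence the median is not a vertex, but the midpoint of an edge $e$. As the colouring is proper, the claim follows.

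Take a copy $\nu_e$ of $\nu$ for every edge $e$. For each vertex $p$ of colour $i$, identify the copies of each variable of $a_i$ over all edges at $p$. Let $t_p$ be the resulting common copy of $a_i$. The tuples $t_p$ get multiplicity $1$, and all other tuples get a multiplicity above the threshold.

If $\nu_e$ and $\nu_{e'}$ share their copy of a variable outside $a_2$, then $e,e'$ are $\{0,1\}$-linked, and symmetrically for the other colours. The atom $a_0$ has a variable outside $a_1$ and a variable outside $a_2$. So if $\nu_e$ and $\nu_{e'}$ share their copy of $a_0$, the claim for $(e,e',e')$ shows that $e=e'$ or that they share a vertex of colour $0$. The same holds for $a_1$ and $a_2$.

It follows that the $t_p$ are distinct, and that $\nu_e$ contains $t_p$ only if $p\in e$. Hence every successful deletion within the threshold gives a vertex cover.

Conversely, delete the tuples of a vertex cover, and suppose that a disjunct maps into the rest. The database maps to $\nu$ and $\mu$ is reduced, so this disjunct is $\nu$. After composing with an automorphism, every atom $a$ is sent to its own copy in some $\nu_{e(a)}$. Following the three sequences of the triad shows that $e(a_0),e(a_1),e(a_2)$ satisfy the hypothesis of the claim. So $a_0,a_1,a_2$ are all sent to their copies in a single $\nu_e$. One of these was deleted, a contradiction. ∎

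Triads are the asteroidal triples of atoms in the incidence graph of a query. Tucker's characterisation of the consecutive ones property therefore reads as follows.

**Theorem 19** ([13]). *A conjunctive query has no triad if and only if its atoms can be listed so that, for each variable, the atoms containing it are consecutive.*

In such a list, a variable on both sides of a cut occurs in the atom just before the cut. So the width of a triad-free query is at most the maximal arity.

### 6.2 Long queries of bounded width

Let $\Sigma$ be a finite set of parameter-free formulas $\sigma(x,y,z)$, where $x,y,z$ are disjoint $w$-tuples of distinct variables. A word over $\Sigma$ denotes a formula of the same shape: the tuple $y$ of each letter is identified with the tuple $x$ of the next and quantified, while $z$ is shared by all letters.

Two non-empty words are *congruent* if they are equivalent in every tame $\tau$-structure. This relation is compatible with concatenation.

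**Lemma 20.** *The number of congruence classes is finite, with a bound computable from $\Sigma$.*

*Proof.* Let $\ell$ bound the number of atoms in a letter, let $n=n(2\ell)$, and let $M$ be the Ramsey number $R(n,n)$. Fix a tame structure and a value for $z$. A word then becomes a track of radius $2\ell$, where $A_s=B_s$ is the set of all atoms of window $s$. On this track, $p\prec q$ holds for all paths $p,q$.

Consider a word of length $2n$. By Theorem 12, no $n$ paths are separated on either half. So there is a maximal family of paths no two of which are interchangeable on both halves, and it has fewer than $M$ members. Every path $p$ is interchangeable on both halves with a member $q$ of this family. Thus $p_0$ is joined to $p_{2n}$ by a path through $q_n$. Call the set of these tuples $q_n$ the *bottleneck* of the word.

A word of length at least $4n$ has the form $v_1v_2\,v\,v_3v_4$ with $|v_i|=n$. It holds at $(a,b)$ if and only if
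$$v_1(a,a'),\qquad (v_2vv_3)(a',b'),\qquad v_4(b',b)$$
hold for some $a'$ in the bottleneck of $v_1v_2$ and some $b'$ in the bottleneck of $v_3v_4$. Its relation is therefore determined by $v_1,\dots,v_4$ and a Boolean matrix with fewer than $M$ rows and columns.

So the relations defined by words form a semigroup whose size has a computable bound, independent of the structure and of $z$. Up to isomorphism, there are computably boundedly many homomorphisms from $\Sigma^+$ onto semigroups of at most that size. Congruence is the intersection of the kernels of some of them. ∎

For formulas $\alpha(x,z)$, $\gamma(y,z)$ and a word $e$, we write $\alpha e\gamma$ for the query $\exists x,y,z\,(\alpha\wedge e\wedge\gamma)$.

**Lemma 21.** *There is a computable $N(\tau,w)$ with the following property. Every list of at least $N(\tau,w)$ atoms that witnesses width at most $w$ can be cut as $\alpha\,e_1e_2e_3\,\gamma$, where each word $e_i$ contains an atom and $e_1$, $e_2$, $e_3$, $e_1e_2$ are all congruent.*

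*Proof.* Let $\Sigma_\ell$ be the set of letters with exactly $\ell$ atoms, up to renaming quantified variables. Colour each pair of cut points of a word by the congruence class of the factor between them. By Lemma 20 and Ramsey's theorem, there is a computable $F(\ell)$ such that every word of length $F(\ell)$ over $\Sigma_\ell$ has four cut points all of whose pairs have the same colour. They delimit factors $e_1,e_2,e_3$ as required. It remains to find such a word in the list.

Put $L_{w+1}=1$, $L_j=L_{j+1}F(L_{j+1})$, and $N(\tau,w)=L_0$. A variable *spans* a run of consecutive atoms if it occurs both before and after the run. No run is spanned by more than $w$ variables. Take the largest $j\le w$ such that some run of $L_j$ atoms is spanned by at least $j$ variables.

Cut this run into $F(\ell)$ pieces of $\ell=L_{j+1}$ atoms. By the choice of $j$, each piece is spanned by exactly the $j$ variables that span the whole run. Let these variables form $z$. At each boundary of a piece, let the other variables that occur on both sides form the interface tuple. The two interfaces of a piece are disjoint, because a common variable would span the piece. Pad all tuples to length $w$ with new unused variables. The run is now a word of length $F(\ell)$ over $\Sigma_\ell$. ∎

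## 7 Proofs of Theorems 7 and 8

Suppose that the resilience problem for $\mu$ is not NP-hard. By Proposition 6, all templates for $\mu$ are tame. Lemma 3 then gives the following.

(∗) *If two conjunctive queries are equivalent in all tame structures, then either both or neither imply $\mu$.*

*Proof of Theorem 7.* Let $N$ be the function from Lemma 21.

For item 1, membership in NP is clear, so suppose for contradiction that the problem is not NP-hard. Let $\nu$ be a disjunct of $\mu$ with at least $N(\tau,k)$ atoms. By Lemma 18 and Theorem 19, it has width at most $k$. Write $\nu=\alpha e_1e_2e_3\gamma$ as in Lemma 21. All positive powers of $e_1$ are congruent to each of $e_1$, $e_3$, and $e_1e_2e_3$. By (∗), the query $\alpha e_1^{\,j}\gamma$ implies $\mu$ for every $j\ge1$.

Let $q$ be the largest number of atoms in a disjunct of $\mu$, and take $j=q+3$. Some disjunct maps to $\alpha e_1^{\,j}\gamma$, and it needs atoms from at most $q$ copies of $e_1$. Hence some copy other than the first and the last is not needed. Writing $\top$ for the letter without atoms, we find that
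$$\alpha\,e_1^{\,i}\,\top\,e_1^{\,i'}\,\gamma$$
implies $\mu$ for some $i,i'\ge1$. By (∗), so does $\alpha e_1\top e_3\gamma$, which is $\nu$ without the atoms of $e_2$. Thus a disjunct of $\mu$ maps to a proper part of $\nu$. This contradicts the assumption that $\mu$ is reduced.

For item 2, let $\nu$ have width at most $w$ and at least $N(\tau,w)$ atoms. In the notation of Lemma 21, it is equivalent in all tame structures to the shorter query $\alpha e_1e_3\gamma$. This query still has width at most $w$. Indeed, a variable that passes through the new junction belongs to the interface on each side or to $z$, so no cut is crossed by more variables than the corresponding cut of $\nu$.

By repetition, every query of width at most $w$ is equivalent in all tame structures to one with fewer than $N(\tau,w)$ atoms. By (∗), the unions $\mu$ and $\mu'$ are therefore implied by the same queries of width at most $w$. In particular, every disjunct of either one implies the other, so they are equivalent. ∎

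*Proof of Theorem 8.* Suppose that the problem is not NP-hard. Apply Lemma 20 with $w=1$ to the letters $R(x,y)$ and $R(y,x)$ for $R\in\tau$. Let $L'\supseteq L$ be the set of non-empty words whose query implies $\mu_L$. By (∗), $L'$ is a union of congruence classes, and hence regular. So $\mu_L$ is equivalent to the two-way regular path query $\mu_{L'}$.

In bag semantics, the resilience problem for every two-way regular path query is in P or NP-complete [4]. Ours is not NP-hard, so it is in P. ∎

## References

[1] A. Amarilli, W. Gatterbauer, N. Makhija, M. Monet, and M. Muñoz. Resilience for regular path queries: towards a complexity classification. arXiv:2412.09411, extended version.

[2] M. Bodirsky. *Complexity of Infinite-Domain Constraint Satisfaction*. Cambridge University Press, 2021.

[3] M. Bodirsky and Ž. Semanišinová. The complexity of resilience for digraph queries. STACS 2026. arXiv:2601.05346.

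[4] M. Bodirsky, Ž. Semanišinová, and C. Lutz. The complexity of resilience problems via valued constraint satisfaction. arXiv:2309.15654, extended version of a paper at LICS 2024.

[5] M. Bojańczyk and Mi. Pilipczuk. Definability equals recognizability for graphs of bounded treewidth. LICS 2016.

[6] C. Freire, W. Gatterbauer, N. Immerman, and A. Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. *Proc. VLDB Endow.* 9(3):180–191, 2015.

[7] C. Freire, W. Gatterbauer, N. Immerman, and A. Meliou. New results for the complexity of resilience for binary conjunctive queries with self-joins. PODS 2020, 271–284.

[8] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] A. Karzanov. Minimum 0-extensions of graph metrics. *European J. Combin.* 19:71–101, 1998.

[10] N. Makhija and W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. *Proc. ACM Manag. Data* 1(4), 2023. arXiv:2212.08898.

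[11] J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *European J. Combin.* 27:1022–1041, 2006.

[12] J. Thapper and S. Živný. The complexity of finite-valued CSPs. STOC 2013, 695–704. arXiv:1210.2987.

[13] A. Tucker. A structure theorem for the consecutive 1's property. *J. Combin. Theory Ser. B* 12:153–162, 1972.
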